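# Output-Sensitive Multiplication of Lempel–Ziv Compressed Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakos showed that two sparse integer polynomials can be multiplied in time nearly linear in the number of terms of the input and the output, however many cancellations occur. The sparse representation compresses only runs of zeros. We ask whether multiplication remains output-sensitive when the coefficient sequences are compressed by LZ77, which can be exponentially shorter. In this setting, computing a single coefficient of the product is #P-hard.

We give a Monte Carlo algorithm that takes the LZ77 parses of two integer polynomials and computes the LZ77 parse of their product. Its running time is polynomial, of large degree, in the bit sizes of the three parses. The main step is an interpolation theorem: an integer polynomial can be recovered from high-precision values on the unit circle in time polynomial in its compressed size.

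## 1 Introduction

The Fast Fourier Transform multiplies polynomials in time nearly linear in their degree. A long line of work replaces the degree by the number of non-zero terms in the input and the output. Cole and Hariharan [CH02] did so for non-negative coefficients, where the running time now matches that of the FFT [BFN21, JX24]. For signed coefficients, Arnold and Roche [AR15] obtained a bound in terms of the sumset of the supports. Nakos [Nak20] then gave an algorithm that pays only for the terms that survive cancellation. It reads their positions from the phases of rounded roots of unity. Quasi-linear bit complexity is now known [GGPR22, HCQG26], and there are algorithms adapted to unbalanced coefficients [GGPR24] and to chunky or equally spaced supports [Roc11].

All of these algorithms spend at least one step on each non-zero term. Yet a polynomial with many terms may have a very short description. Consider

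$$T(x)=\prod_{i<m}(1-x^{2^i}),\qquad U(x)=1+x+\dots+x^{2^m-1},\qquad T(x)U(x)=T(x^2).$$

Each of the three polynomials has $2^m$ terms, and each coefficient sequence has an LZ77 parse with $O(m)$ phrases. Products need not be compressible: $U^2$ has $2^m$ distinct coefficients. The situation is thus the same as for sparsity, and it suggests the same question. *Can compressed polynomials be multiplied in time governed by the compressed sizes of the input and the output?*

Known results point to a negative answer. Lifshits [Lif07] proved that the Hamming distance of two grammar-compressed strings is #P-complete. It follows that one coefficient of the product of two compressed 0/1 polynomials is #P-hard to compute. Abboud, Backurs, Bringmann and Künnemann [ABBK20] proved conditional fine-grained lower bounds for such inner products. On the positive side, Tanaka et al. [TII+13] convolve a compressed text with an *uncompressed* pattern. Mohapatra [Moh26] gives random access to the dense quotient of a sparse polynomial by a divisor of low degree. We are not aware of earlier work on the question above.

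We show that the answer is yes, with polynomial running time. Whenever the product is compressible, all of it can be found efficiently. The same holds for exact quotients and for sums of products. On inputs like the example above, this is an exponential improvement over dense and sparse multiplication. On sparse inputs the earlier algorithms remain much faster, since the exponent in our bound is large and we have not tried to reduce it.

## 2 Preliminaries

We identify $h\in\mathbb Z[x]$ with its coefficient sequence $(h_j)_{j\in\mathbb Z}$, extended by zeros in both directions. We write $e(t)=\exp(2\pi \mathrm{i}t)$ and $\hat h(\theta)=\sum_j h_je(\theta j)$. Frequencies $\theta$ lie in $\mathbb R/\mathbb Z$, with the uniform measure. For an interval $I$, the concentric interval of $c$ times its length is denoted $cI$. Time is counted in bit operations.

A *parse* of $h$ partitions $[0,\deg h]$ into *phrases*. A phrase is either one coefficient, written in binary, or an interval $[a,b)$ with an offset $1\le d\le a$ such that $h_j=h_{j-d}$ on $[a,b)$. The least number of phrases is denoted $z(h)$, and the greedy LZ77 parse attains it. Note that $z(h)\le 3\|h\|_0$.

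A *grammar* is a list of rules, each defining a string as one symbol or as the concatenation of two earlier strings. A parse can be turned into a grammar in polynomial time: split each self-overlapping phrase into logarithmically many non-overlapping ones and apply [Ryt03, CLL+05]. Conversely, the LZ77 parse can be computed from a grammar in polynomial time, by binary search with compressed pattern matching [Lif07].

The sequence $h$ has at most $(z(h)+2)m$ distinct windows of length $m$. Indeed, fewer than $2m$ distinct windows are not contained in $[0,\deg h]$, and the leftmost occurrence of any other window contains the last position of a phrase.

We use polynomial-time linear programming and real root isolation, and three classical facts.

* **Siegel's lemma** [BG06, Lemma 2.9.1]. An integer matrix with $n$ columns, rank at most $n/2$ and entries bounded by $B\ge1$ has a non-zero integer kernel vector with entries bounded by $nB$.
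* **Cartan's estimate** [Lev64, Chapter I, Theorem 11]. Let $F$ be entire, with $F(0)=1$ and $|F|\le M$ on the disc of radius $2e\varrho$, and let $0<\eta<1$. Then $\ln|F|\ge-(2+\ln\frac{3e}{2\eta})\ln M$ on $[-\varrho,\varrho]$, outside a set of measure at most $8\eta\varrho$.
* **The Fine–Wilf theorem.** A string with periods $p,p'$ and length at least $p+p'$ has period $\gcd(p,p')$.

## 3 Result

**Theorem 3.1.** *Let $f,g\in\mathbb Z[x]$ have degree less than $D$ and coefficients bounded by $H$, and be given by their LZ77 parses. Let $s=z(f)+z(g)$ and $k=z(fg)$. There is a randomized algorithm which, without being given $k$, computes the LZ77 parse of $fg$ in time $\mathrm{poly}(s,k,\log D,\log H)$ with probability at least $99/100$.*

The algorithm uses $f$ and $g$ only to evaluate their product on the unit circle. An *oracle* for $h$ takes a dyadic rational $\theta$ and an integer $b$ in unary, and returns $\hat h(\theta)$ to within $2^{-b}$.

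**Theorem 3.2.** *Suppose we are given $D,H,k$ and an oracle for some $h\in\mathbb Z[x]$ with $\deg h<D$, $\|h\|_\infty\le H$ and $z(h)\le k$. Then the LZ77 parse of $h$ can be computed in time $\mathrm{poly}(k,\log D,\log H)$ with probability at least $999/1000$.*

**Corollary 3.3.** *For integer polynomials given by LZ77 parses, the LZ77 parse of each of the following can be computed with probability at least $99/100$, in time polynomial in the bit sizes of the input and the output:*

1. *a sum of products $\sum_i\prod_j f_{ij}$, even if the intermediate results are incompressible;*
2. *the quotient $f/g$, provided that $g\ne0$ divides $f$ in $\mathbb Z[x]$.*

## 4 Overview of the Algorithm

Hashing terms into buckets does not help here, as there may be exponentially many terms. Compressed string algorithms usually compare fingerprints of substrings, but we can fingerprint only the whole product. Fingerprints of its prefixes would reveal individual coefficients.

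We therefore work with blurred copies of $h$. As in sparse Fourier algorithms [HIKP12], we use Gaussian filters. The values of $\hat h$ in a band of width about $1/\ell$ around $\theta$ determine the sequence $h_je(\theta j)$ blurred at scale $\ell$. We call a succinct approximation of $\hat h$ on this band a *view*. We also keep a *template*, which is a parse whose offsets are known but whose literal blocks, of length at most $L$, have unknown contents. Two routines alternate.

* **Zoom** turns a template into views at a scale somewhat finer than $L$. On a narrow band, each unknown block is described by polynomially many parameters, which we fit to random samples of $\hat h$. The fit is reliable because a sequence built by copying can set a new maximum only in few places (Lemma 5.6).
* **Parse** turns these views into a template with blocks of length $L/2$. If the blurred sequence varies on a block, we locate earlier copies of the block by solving a polynomial equation. If it does not vary, the block is periodic.

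The main difficulty is that blurring at a random frequency erases sequences of short period. Two blocks whose difference is periodic look the same, so Parse does make mistakes. We prove that all its mistakes are annihilated by one integer polynomial $Q$ of small degree. The template is then *exactly* correct for $Qh$, and numerical errors do not accumulate between rounds. We never compute $Q$. Zoom fits a substitute for it together with the other unknowns, and divides it out.

Several ingredients have well-known precedents. Fitting an unknown multiplier follows Welch and Berlekamp [WB86], and the sampling argument is Occam's razor [BEHW87]. The halving of blocks and its analysis come from block trees [BCG+21, KNP23]. The split into periodic blocks and blocks with a distinguished position resembles synchronizing sets [KK19]. Lemma 5.8 is a quantitative relative of Szegő's theorem on power series with finitely many distinct coefficients [Sze22]. Finally, we guess the output size by doubling and test each candidate, as in [Nak20].

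## 5 Algorithm and Proof

We first work towards Theorem 3.2. Let $\kappa$ be a power of two, larger than a suitable absolute constant, with $\kappa\ge\max(2k+4,\,2\log_2D,\,\log_2H)$. Put $N=2^\kappa$ and replace $h(x)$ by $h(x^{\sqrt N})$. From now on:

> $h$ is supported on multiples of $\sqrt N$ in $[0,N)$, satisfies $|h_j|\le N$, and has at most $\kappa m$ distinct windows of each length $m$.

For the last claim, a window of length $m\le\sqrt N$ is determined by one position and one coefficient. A longer window is determined by its start modulo $\sqrt N$ and an original window of length $\lceil m/\sqrt N\rceil$.

"Polynomial" now means $\kappa^{O(1)}$. Put $\varepsilon=2^{-\kappa^2}=N^{-\kappa}$, and call a quantity *negligible* if it is at most $N^{O(1)}\varepsilon$. The scales $\ell,\sigma,L$ are powers of two in $[1,N]$. Random reals are generated bit by bit. They enter only through functions with Lipschitz constant $2^{\mathrm{poly}(\kappa)}$, evaluated to polynomially many bits, so polynomially many random bits suffice.

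**Lemma 5.1.** *Let $F(\theta)=\sum_j a_je(j\theta)$ be a finite sum with $|F|\le M$, whose first non-zero coefficient has modulus at least $c$. For $t>1$, the set where $|F|<M(c/M)^t$ has measure at most $1/t$.*

*Proof.* Jensen's formula gives $\int\ln|F|\ge\ln c$. Apply Markov's inequality to $\ln(M/|F|)\ge0$. ∎

The following operators describe blurring.

**Definition 5.2.** Let $G_\sigma(t)=\sigma^{-1}\exp(-\pi t^2/\sigma^2)$. For a finitely supported sequence $r$ and real $y$, put

$$W^r_\sigma(y,\theta)=\sum_j r_je(\theta j)G_\sigma(y-j)=\int_{\mathbb R}\hat r(\theta+\varphi)\,e^{-\pi\sigma^2\varphi^2}e(-\varphi y)\,d\varphi,\tag{1}$$

and $S^r_\sigma(a,b,\theta)=\int_a^bW^r_\sigma(y,\theta)\,dy$. We omit $r$ when $r=h$.

An *$\ell$-view at $\theta$* is a function $\Gamma(\varphi)=\sum_t\hat P_t(\theta+\varphi)\Psi_t(\varphi)$ such that

$$\int_{|\varphi|\le\kappa/\ell}|\hat h(\theta+\varphi)-\Gamma(\varphi)|\,d\varphi\le\varepsilon .$$

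Here the $P_t$ are 0/1 polynomials of degree less than $2N$, given by grammars. The $\Psi_t$ are piecewise polynomials with rational breakpoints and coefficients in $\mathbb Q(\mathrm i)$. The whole description has polynomial size.

**Lemma 5.3.** *Given an $\ell$-view at $\theta$, a scale $\sigma\ge\ell$ and integers $a<b$ in $[-N^2,N^2]$, we can compute in polynomial time, with negligible error:*

1. *the number $S_\sigma(a,b,\theta)$;*
2. *a polynomial approximating $W_\sigma(\cdot,\theta)$ uniformly on $[a,b]$, provided $b-a\le\kappa^6\sigma$.*

*Proof.* Let $P$ be one of the $P_t$. The moments $\sum_{j\in I}P_je(\xi j)j^i$, for polynomially bounded $i$, can be computed to polynomially many bits. Indeed, the moments of a concatenation follow from those of its two parts by the binomial theorem, and an interval $I$ splits into polynomially many strings of the grammar.

Next, let $y$ be an integer and $\Psi$ a polynomial, and consider

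$$\int_\alpha^\beta\hat P(\theta+\varphi)\,e(-\varphi y)\,\Psi(\varphi)\,d\varphi.\tag{2}$$

Expand $\hat P$ and integrate each term by parts. Apart from the term $j=y$, this expresses (2) as a linear combination of the sums $\sum_{j\ne y}P_je(\xi j)(j-y)^{-i}$, with $\xi\in\{\theta+\alpha,\theta+\beta\}$ and $i\le\deg\Psi+1$. On each dyadic range of $j-y$, the Taylor series of $(j-y)^{-i}$ about the midpoint converges geometrically. So (2) reduces to moments and can be computed to polynomially many bits.

For part 2, restrict (1) to $|\varphi|\le\kappa/\sigma$ and replace $\hat h$ by $\Gamma$. Both changes are negligible, as $|\hat h|\le N^2$. The quantities $\sigma\varphi$ and $(y-a)/\sigma$ are polynomially bounded. Hence $e^{-\pi\sigma^2\varphi^2}e(-\varphi(y-a))$ may be replaced by a Taylor polynomial in them of polynomial degree. The result is a polynomial in $y$ whose coefficients are sums of integrals (2).

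For part 1, the factor $e(-\varphi y)$ in (1) becomes $(e(-\varphi a)-e(-\varphi b))/(2\pi \mathrm i\varphi)$, which has modulus at most $b-a$. Restrict to $\varepsilon\le|\varphi|\le\kappa/\sigma$ and replace $\hat h$ by $\Gamma$. On each dyadic range of $\varphi$, approximate $e^{-\pi\sigma^2\varphi^2}/\varphi$ by a polynomial. Again only integrals (2) remain. ∎

**Definition 5.4.** An *$L$-template* partitions $[0,N+L)$ into at most $\kappa^3$ intervals. Each is either a *literal* of length at most $L$, or a *copy* with an offset $d\ge1$. A sequence $u$ *obeys* the template if it vanishes outside $[0,N+L)$ and $u_j=u_{j-d}$ on every copy. In particular, offset $2N$ forces zeros.

The template is *valid* if $Qh$ obeys it for some non-zero $Q\in\mathbb Z[x]$ with $\deg Q\le L$ and $\|Q\|_1\le2^{\kappa^4}$.

**Lemma 5.5.** *From an $L$-template we can compute in polynomial time grammars for at most $2\kappa^3$ polynomials $P_t$ with 0/1 coefficients, each obeying the template, with the following property. Every $u$ obeying the template equals $\sum_tP_tB_t$ for some $B_t$ with $\deg B_t<L$ and $\|B_t\|_1\le\|u\|_1$.*

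*Proof.* Define the origin of a position by $o(j)=j$ on literals, $o(j)=o(j-d)$ on copies, and $o(j)=\bot$ for $j<0$. One division skips all steps within a copy, so $o(j)$ is computable in polynomial time. For each copy $[a,b)$, cut the literals just before $o(a)$ and just after $o(b-1)$, ignoring $\bot$. This leaves at most $2\kappa^3$ pieces.

We claim that $o(0),o(1),\dots$ is a concatenation of whole pieces and symbols $\bot$. Suppose this holds up to the start of a copy $[a,b)$. Since $o(a-d)=o(a)$ is $\bot$ or begins a piece, it also holds on $[a-d,a)$. The copy repeats this stretch, and it stops at $\bot$ or at the end of a piece. The claim follows by induction.

Let $P_t$ indicate the positions whose origin is the start of piece $t$, and let $B_t$ be the content of $u$ on that piece. Then $u=\sum_tP_tB_t$. Each $P_t$ obeys the template and has a single 1 in the literals. It therefore has a parse with $O(\kappa^3)$ phrases, which we convert to a grammar. ∎

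We now pass from templates to views. For the next two lemmas, fix an $L$-template with $L=2\kappa^6\ell$, and put

$$K=\kappa^{20},\qquad A=2^{\kappa^{14}},\qquad p_t(\varphi)=\hat P_t(\theta+\varphi).$$

An *exponential sum* is a finite sum $v(\varphi)=\sum_xv_xe(\varphi x)$ with real exponents $x$. Its *mass* is $\sum_x|v_x|$.

**Lemma 5.6.** *Let $v=\sum_tp_tc_t$ have mass at most $A^3$, where the $c_t$ are exponential sums with exponents in $[0,2L]$. Suppose $|v|\le Ae^{-K^2}$ on all but a fraction $K^{-3}$ of $[-K/\ell,K/\ell]$. Then $|v|\le e^{-K^2/2}$ on all of $[-\kappa/\ell,\kappa/\ell]$.*

*Proof.* Put $w(y)=\sum_{|x-y|\le K\ell}v_xG_\ell(y-x)$ and divide the line into cells of length $\ell$. At most $N^2$ cells meet the support of $w$. Call a cell a *record* if $\sup|w|$ is larger on it than on every earlier cell.

If $[y-2K\ell,y+2K\ell]$ lies in a copy with offset $d$, then $w(y)=e(\theta d)w(y-d)$, because every $P_t$ obeys the template. Iterating, each non-zero value $|w(y)|$ is also attained at some $y'\le y$ within $2K\ell$ of an endpoint of a template interval. Every record contains such a point. Hence there are at most $R=5\kappa^3K$ records.

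Let $\mu_0=\sup|w|$. We claim that

$$\mu_0\le N^{O(R)}A^3e^{-K^2}.\tag{3}$$

Assume $\mu_0>0$. List the suprema on the records as $\mu_0>\mu_1>\cdots$, and append $0$. Put $\lambda_i=\ln(2N^2\mu_0/\mu_i)$ and $\tau=1+1/R$. Take the first $i$ with

$$\lambda_{i+1}>\tau\lambda_i+\ln(4N^2).$$

It exists because the last $\lambda$ is infinite. By minimality, $\lambda_i\le\ln(4N^2)\sum_{j\le i}\tau^j\le eR\ln(4N^2)$.

Choose $y_0$ in the corresponding record with $|w(y_0)|\ge\mu_i/2$, and let

$$F(\psi)=\sum_{j\in\mathbb Z}w(y_0+j\ell)\,e(j\psi).$$

By Lemma 5.1, the part with $j\ge0$ has modulus at least $N^2\mu_0e^{-\tau\lambda_i}$ on a set of measure at least $1/(R+1)$. The part with $j<0$ has modulus at most $N^2\mu_{i+1}\le\frac12N^2\mu_0e^{-\tau\lambda_i}$. So $|F|\ge N^{-O(R)}\mu_0$ on that set.

On the other hand, removing the truncation in $w$ and applying Poisson summation gives

$$|F(\psi)|\le\sum_{m\in\mathbb Z}e^{-\pi(\psi+m)^2}\Big|v\Big(\frac{\psi+m}{\ell}\Big)\Big|+O(A^3e^{-\pi K^2}).$$

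The $\psi\in[0,1)$ for which some $(\psi+m)/\ell$ is an exceptional point of $[-K/\ell,K/\ell]$ have measure at most $2K^{-2}<1/(R+1)$. For all other $\psi$ we get $|F(\psi)|=O(A^3e^{-K^2})$. This proves (3).

Finally, $v(\varphi)e^{-\pi\ell^2\varphi^2}=\int w(y)e(\varphi y)\,dy+O(A^3e^{-\pi K^2})$, and the integral has modulus at most $N^3\mu_0$. The lemma follows, since $R\ln N$, $\ln A$ and $\kappa^2$ are all $o(K^2)$. ∎

Write $\gamma(\varphi)=\hat h(\theta+\varphi)$. A *hypothesis* is a list of exponential sums $q',b'_t$ whose exponents are the $K^2$ Chebyshev nodes of $[0,L]$. We require that $\operatorname{Re}q'(0)\ge1/2$, and that the real and imaginary parts of all coefficients are multiples of $2^{-3K^2}$ in $[-A,A]$. The *residual* of the hypothesis is $\rho=q'\gamma-\sum_tp_tb'_t$. It has mass at most $A^2$.

> **Algorithm 1: Zoom**(template, $\theta$)
> 1. Compute the $P_t$ of Lemma 5.5.
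> 2. Query $\gamma$ at $K^9$ independent uniform points of $[-K/\ell,K/\ell]$.
> 3. Find a hypothesis with $|\rho|\le e^{-K^2}$ at all these points.
> 4. Return $\sum_tp_t\Psi_t$, where $\Psi_t$ approximates $b'_t/q'$ away from the small values of $q'$, as specified below.

**Lemma 5.7.** *If the template is valid and $\theta$ is uniformly random, then with probability at least $1-2\kappa^{-9}$ Zoom returns an $\ell$-view at $\theta$ in polynomial time.*

*Proof.* Before drawing $\theta$, fix a polynomial $Q$ witnessing validity and write $Qh=\sum_tP_tB_t$. By Lemma 5.1, with probability at least $1-\kappa^{-9}$ we have $\|Q\|_1/|\hat Q(\theta)|\le2^{\kappa^{13}}$. Assume this, and put

$$q(\varphi)=\hat Q(\theta+\varphi)/\hat Q(\theta),\qquad b_t(\varphi)=\hat B_t(\theta+\varphi)/\hat Q(\theta).$$

These sums have exponents in $[0,L]$ and mass at most $A/2$. They satisfy $q(0)=1$ and $q\gamma=\sum_tp_tb_t$.

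*Step 3 succeeds.* Interpolate $x\mapsto e(\varphi x)$ at the $m=K^2$ Chebyshev nodes. The Lagrange basis polynomials are bounded by $2$ on $[0,L]$. For $|\varphi|\le K/\ell$, the interpolation error is at most $(2\pi KL/\ell)^m/m!\le e^{-3K^2}$. Applying this to each term of $q$ and $b_t$ gives sums $q',b_t'$ on the nodes, with coefficients bounded by $A$ and $q'(0)=1$. Their residual is at most $e^{-2K^2}$ on $[-K/\ell,K/\ell]$.

Now round the data to $K^3$ bits. The linear program with the bounds on the coefficients, the equation $\operatorname{Re}q'(0)=1$, and the constraints $|\operatorname{Re}\rho|,|\operatorname{Im}\rho|\le2^{-2K^2}$ at the sample points is feasible. Rounding any solution to multiples of $2^{-3K^2}$ gives a hypothesis as required.

*The residual is small.* There are at most $2^{K^5}$ hypotheses. One with $|\rho|>e^{-K^2}$ on more than a fraction $K^{-3}$ of $[-K/\ell,K/\ell]$ fits all samples with probability at most $e^{-K^6}$. We may therefore assume that the hypothesis found is not of this kind. Then Lemma 5.6 applies to

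$$q\rho=\sum_tp_t\,(q'b_t-qb'_t),$$

and gives $|q\rho|\le e^{-K^2/2}$ on $X=[-\kappa/\ell,\kappa/\ell]$.

On the complex disc of radius $2e\kappa/\ell$, both $q$ and $q'/q'(0)$ are bounded by $e^{O(\kappa^{14})}$. Cartan's estimate with $\eta=e^{-K}$ gives $|q|\ge e^{-O(K\kappa^{14})}$ on $X$, outside a set of measure $8\kappa e^{-K}$. Since $|\rho|\le A^2$ everywhere, we obtain

$$\int_X|\rho|\le e^{-K/2}.$$

*Division by $q'$.* Cartan's estimate with $\eta=\varepsilon^2$ gives $|q'|\ge e^{-\kappa^{17}}$ on $X$, outside a set of measure $8\kappa\varepsilon^2$. Approximate $q'$ and $b'_t$ on $X$ to within $e^{-K}$ by Taylor polynomials $\tilde q,\tilde b_t$ with rounded coefficients. Their degrees are polynomial.

Isolate the points where $|\tilde q|^2$ equals a power of two in the relevant range. This lets us cover $\{\varphi\in X:|\tilde q|\ge\frac12e^{-\kappa^{17}}\}$ by polynomially many non-overlapping rational subintervals of $X$, each meeting this set, on each of which $|\tilde q|^2$ varies by at most a factor $8$. Let $E$ be their union. On each interval, a geometric series for $1/|\tilde q|^2$ yields a polynomial $\Psi_t$ within $\varepsilon^2$ of $b'_t/q'$. Put $\Psi_t=0$ outside $E$.

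On $E$ we have $|q'|\ge e^{-2\kappa^{17}}$ and $\gamma-\sum_tp_tb'_t/q'=\rho/q'$. The set $X\setminus E$ has measure at most $8\kappa\varepsilon^2$. Hence

$$\int_X\Big|\gamma-\sum_tp_t\Psi_t\Big|\le e^{2\kappa^{17}-K/2}+N^{O(1)}\varepsilon^2\le\varepsilon.\qquad∎$$

We turn to the opposite direction, from views to templates. Call $\theta$ *flat* for $r$ on an integer interval $J$ at scale $\sigma$ if there are complex numbers $c$ and $\beta\neq0$ with

$$|W^r_\sigma(y,\theta)-c\beta^y|\le N^{-10}\quad\text{for all }y\in J.$$

The next lemma converts this approximate information into an exact identity.

**Lemma 5.8.** *Let $r$ be a finitely supported integer sequence with $|r_j|\le2N$, and let $n=\kappa^2\sigma\le N$. Suppose that the frequencies that are not flat for $r$ on $J$ at scale $\sigma$ have measure at most $\kappa^{-4}$.*

1. *There is a non-zero $Q\in\mathbb Z[x]$ with $\deg Q<n$ and $\|Q\|_1\le2N^3$ such that $(Qr)_y=0$ whenever $\{y-n+1,\dots,y\}\subseteq J$.*
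2. *If $r=h$ and $|J|=\kappa^5\sigma$, then $h$ has a period of at most $|J|/\kappa^2$ on $\frac34J$.*

*Proof.* Let $M=\kappa\sigma$ and $\theta_i=\theta_0+i/M$ for $0\le i<M$. By averaging, we can choose $\theta_0$ so that at most $\kappa^{-4}M$ of the $\theta_i$ are not flat. Put $V_i(y)=e(-\theta_iy)W^r_\sigma(y,\theta_i)$. Averaging over $i$ keeps only the terms with $j\equiv y\pmod M$, so

$$r_y=\frac\sigma M\sum_{i<M}V_i(y)+O(Ne^{-\pi\kappa^2}).\tag{4}$$

Consider the vectors $(V_i(y),\dots,V_i(y-n+1))$ for the windows contained in $J$. If $\theta_i$ is flat, they all lie entrywise within $N^{-10}$ of one complex line through the origin.

For any $\theta_i$, the function $W^r_\sigma(\cdot,\theta_i)$ is entire and is $O(N)$ on the strip $|\operatorname{Im}y|\le\sigma$. By Cauchy's estimate, on each real interval of length $\sigma$ it is within $O(N\varepsilon)$ of a polynomial of degree less than $\kappa^2$. A window consists of $\kappa^2$ such intervals. So for a non-flat $\theta_i$, the vectors lie within negligible distance of one subspace of dimension $\kappa^4$.

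By (4), all rows $(r_y,\dots,r_{y-n+1})$ lie entrywise within $2N^{-9}$ of one subspace of dimension at most $2M\le n/4$. Let $Y$ be a matrix formed from $n/2$ of these rows. All its singular values are at most $2N^2$, and at least half of them are at most $2N^{-8}$. Thus the non-negative integer $\det(YY^{T})$ is less than $1$, and so it is zero. The rows therefore have rank less than $n/2$, and Siegel's lemma gives part 1.

For part 2, remove $n$ positions from each end of $J$. On the remaining interval, $h$ satisfies a linear recurrence of order less than $n$, which can be run in both directions. Among the first $\kappa n+1$ windows of length $n$, two coincide, at some distance $p\le\kappa n=|J|/\kappa^2$. The sequence $h_{j+p}-h_j$ satisfies the same recurrence and has $n$ consecutive zeros. Hence it vanishes throughout. ∎

Fix $\ell\le N/(2\kappa^6)$ and put $n=\kappa^2\ell$. Let $I=[a,b)\subseteq[0,N)$ have length at least $8n$, let $1\le d\le 10N$, and put $r=(1-x^d)h$. Define

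$$\Delta(I,d,\theta)=\max\Big(|S^r_\ell(a+4n,b-n,\theta)|,\ \max_y|W^r_\ell(y,\theta)|\Big),$$

where $y$ ranges over the reals in $[a+n,a+5n]\cup[b-2n,b-n]$.

Call a set $\Theta$ of frequencies *representative* if it meets each of the following sets whose measure exceeds $\kappa^{-4}$:

* for each scale $\sigma$ and interval $J\subseteq[-N,2N]$, the frequencies that are not flat for $h$;
* for each $I$ and $d$, the frequencies with $\Delta(I,d,\theta)>2N^{-20}$.

There are $N^{O(1)}$ such sets. So $\kappa^6$ independent uniform frequencies are representative except with probability $N^{O(1)}e^{-\kappa^2}$. In the next three lemmas, we assume that we hold an $\ell$-view at each frequency of a representative set $\Theta$ of this size.

The routine Test$(I,d)$ computes $\Delta(I,d,\theta)$ with negligible error for each $\theta\in\Theta$, and accepts if all computed values are at most $N^{-20}$. It runs in polynomial time by Lemma 5.3, since $W^r_\ell(y,\theta)=W_\ell(y,\theta)-e(\theta d)W_\ell(y-d,\theta)$.

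**Lemma 5.9.** *If $r=(1-x^d)h$ vanishes on $I$, then Test$(I,d)$ accepts. If it accepts, then $Qr$ vanishes on $[a+2n,b-2n]$ for some non-zero $Q\in\mathbb Z[x]$ with $\deg Q<n$ and $\|Q\|_1\le2N^3$.*

*Proof.* If $r$ vanishes on $I$, then only Gaussian tails contribute to $\Delta$, and these are negligible.

Suppose the test accepts. Since $\Theta$ is representative, $\Delta\le2N^{-20}$ outside a set of measure $\kappa^{-4}$. These frequencies are flat for $r$ on $[a+n,a+5n]$, with $c=0$. Lemma 5.8 gives $Q$ such that $u=Qr$ vanishes on $[a+2n,a+5n]$. At the same frequencies,

$$|S^u_\ell(a+4n,b-n,\theta)|\le\sum_{i<n}|Q_i|\,|S^r_\ell(a+4n-i,b-n-i,\theta)|\le2N^3(2n+1)\Delta\le N^{-15}.$$

The left side equals $|\sum_ju_j\chi_je(\theta j)|$, where $\chi_j=\int_{a+4n}^{b-n}G_\ell(y-j)\,dy$. The terms with $j<a+2n$ contribute negligibly, so we discard them.

If $u$ had a non-zero entry in $(a+5n,b-2n]$, the first remaining non-zero coefficient would have modulus at least $1/2$. Since $\|u\|_1\le4N^5$, Lemma 5.1 would make the sum at least $N^{-5}/16$ in modulus on half of the circle. This is a contradiction. ∎

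It remains to find the offsets worth testing. Let $J\subseteq[-N,2N]$ have length $\kappa^5\sigma$, with $\sigma\ge\ell$. For $\theta\in\Theta$, abbreviate $W(y)=W_\sigma(y,\theta)$. The *features* are the functions

$$|W(y)|^2,\qquad \operatorname{Re}\big(W(y+1)\overline{W(y)}\big),\qquad \operatorname{Im}\big(W(y+1)\overline{W(y)}\big).$$

Lemma 5.3 approximates each feature $F$ near $J$ by a real polynomial $\tilde F$. A *mark* in $J$ is an integer $y\in J$, together with a frequency and a feature, such that $|\tilde F(y+1)-\tilde F(y)|\ge N^{-60}$. By root isolation we can find a mark, or establish that there is none, in polynomial time.

**Lemma 5.10.**

1. *If $J$ has no mark, then $h$ has a period of at most $|J|/\kappa^2$ on $\frac34J$.*
2. *Given a mark $y$ and an interval $Z\subseteq[-10N,10N]$ of length $8|J|$, we can compute in polynomial time a list of integers in $Z$ that includes every $y'\in Z$ with $h_{y'+i}=h_{y+i}$ for all $|i|\le2\kappa\sigma$.*

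*Proof.* (1) Fix $\theta\in\Theta$ and let $y_0=\min J$. Each feature varies by at most $N^{-50}$ on $J$. If $|W(y_0)|\le N^{-12}$, then $\theta$ is flat with $c=0$. Otherwise put $\beta=W(y_0+1)/W(y_0)$, so that $|\beta|=1+O(N^{-26})$. The expression

$$W(y+1)\overline{W(y)}-\beta|W(y)|^2$$

vanishes at $y_0$, and is therefore $O(N^{-50})$ on $J$. It follows that $|W(y+1)-\beta W(y)|=O(N^{-38})$. Summing over $O(N)$ steps shows that $\theta$ is flat. So all of $\Theta$ is flat. As $\Theta$ is representative, Lemma 5.8 applies.

(2) Let $\lambda$ be the midpoint of $\tilde F(y)$ and $\tilde F(y+1)$, and approximate the same feature near $Z$ by a polynomial $\tilde F_Z$. List the integers $y'\in Z$ for which $\tilde F_Z-\lambda$ has opposite signs at $y'$ and $y'+1$. There are at most $\deg\tilde F_Z$ of them.

If $h$ agrees around $y$ and $y'$ as stated, then $W(y'+i)=e(\theta(y'-y))W(y+i)$ for $i=0,1,2$, up to negligible error. The phase cancels in every feature. So $y'$ is on the list. ∎

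> **Algorithm 2: Parse**($\ell$, views)
> 1. Start with the single active block $[0,N)$.
> 2. For $m=N,N/2,\dots,\kappa^5\ell$, process each active block $I$, which has length $m$:
>    * Search for a mark in $J=2I,I,\frac12I,\dots$, down to length $\kappa^5\ell$. Stop at the first mark $y$.
>    * If there is none, retire $I$ with offset $2N$.
>    * Otherwise apply Lemma 5.10(2) to each interval of length $8|J|$ concentric with a block that was active at the start of this round. If Test$(I,y-y')$ accepts for some listed $y'<y$, retire $I$ with offset $y-y'$.
>
>    At the end of the round, replace each block that was not retired by its two halves.
> 3. Put $L=\kappa^6\ell$. For each retired block $[a,b)$, make $[a+L,b-L)$ a copy with that block's offset, if this interval is non-empty. Cover the rest of $[0,N+L)$ by literals.

**Lemma 5.11.** *Parse runs in polynomial time and returns a valid $\kappa^6\ell$-template.*

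*Proof.* Write $J_i=2^{1-i}I$. Suppose that $J_0,\dots,J_{i-1}$ have no mark, where $i\ge1$. We claim that $h$ has a period

$$p\le|J_{i-1}|/\kappa^2\quad\text{on }\tfrac32I.\tag{5}$$

For $i=1$ this is Lemma 5.10(1). If $J_i$ also has no mark, then $\frac34J_i$ has both the period $p$ and a period $p'\le|J_i|/\kappa^2$. By the Fine–Wilf theorem it has period $\gcd(p,p')$. It contains a full period of $\frac32I$, so $\gcd(p,p')$ is a period of $\frac32I$ as well. This proves (5).

If the first mark $y$ lies in $J_i$ with $i\ge1$, then by (5) the sequence $h$ agrees within distance $2\kappa\sigma$ of $y$ and of $y-p$. So $y-p$ is listed, and Test$(I,p)$ accepts. Therefore every block that survives a round has its mark in $2I$.

*Few blocks survive.* For each survivor $I=[a,a+m)$, take the $m$ windows of length $4m$ that start in $(a-2m,a-m]$. Each contains $3I$ and lies in $5I$. Over all survivors, the starting positions are distinct.

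Suppose two of these windows have the same content, at distance $d$, and the later one belongs to $I$. Then $h_j=h_{j-d}$ on $3I$. The mark $y$ of $I$ has its translate $y-d$ inside the earlier window, hence inside a searched interval. So $y-d$ is listed and Test$(I,d)$ accepts, a contradiction.

All these windows are thus distinct. There are at most $4\kappa m$ distinct windows of length $4m$, so at most $4\kappa$ blocks survive. Each round therefore has at most $8\kappa$ active blocks, and at most $8\kappa^2$ blocks are retired overall. This bounds the running time, and shows that $O(\kappa^2)\le\kappa^3$ template intervals suffice.

*Validity.* If $I$ was retired by Test, let $Q_I$ be the polynomial of Lemma 5.9. If $I$ had no mark, then (5) holds with $p\le\kappa^3\ell$. In that case put $Q_I=1-x^p$, so that $Q_Ih$ vanishes on $I$. The product $Q=\prod_IQ_I$ satisfies

$$\deg Q\le8\kappa^5\ell\le L-2n,\qquad \|Q\|_1\le(2N^3)^{8\kappa^2}\le2^{\kappa^4}.$$

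Multiplying by the other factors shortens the interval on which each identity holds by at most $\deg Q$. So $Qh$ obeys the template. ∎

> **Algorithm 3: Interpolate**($\kappa$)
> 1. Set $L=N$ and take the template consisting of two literals. It is valid with $Q=1$.
> 2. While $L>2\kappa^6$: put $\ell=L/(2\kappa^6)$, run Zoom at $\kappa^6$ fresh uniform frequencies, replace the template by the output of Parse, and halve $L$.
> 3. Run Zoom once more, with $\ell=1$, and read off $h$ as described below.

*Proof of Theorem 3.2.* There are at most $\kappa$ iterations and $O(\kappa^7)$ calls to Zoom. With probability $1-O(\kappa^{-2})$, all views are correct and all sets of frequencies are representative. By Lemmas 5.7 and 5.11, we end with a valid $L$-template for $L=2\kappa^6$, and with a $1$-view.

The spacing of $h$ now lets us remove $Q$. Let $[a,b)$ be a copy with offset $d$, and put $r=(1-x^d)h$, so that $Qr=0$ on $[a,b)$. We claim that $r=0$ on $[a+L,b-L)$.

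Otherwise take $j$ in this range with $r_j\ne0$, and let $j'$ be the first position of $[j-L,j]$ with $r_{j'}\ne0$. The support of $r$ lies in two residue classes modulo $\sqrt N$, and $\sqrt N>2L$. So $[j-2L,j]$ contains at most two non-zero entries, and $r$ vanishes on $[j'-L,j')$. If $Q_ix^i$ is the lowest term of $Q$, then $(Qr)_{j'+i}=Q_ir_{j'}\ne0$. But $j'+i\in[a,b)$, a contradiction.

After shortening every copy by $L$ at both ends, $h$ itself satisfies all the copy relations, and only $O(\kappa^3L)$ positions are left uncovered. At each uncovered multiple $y$ of $\sqrt N$, we have $W_1(y,\theta)=h_ye(\theta y)$ up to negligible error. Lemma 5.3 and rounding give $h_y$.

Finally, keep only the multiples of $\sqrt N$. A copy whose offset is divisible by $\sqrt N$ remains a copy. Any other copy becomes a run of zeros, as does any part of a copy that reads negative positions. This gives a parse of the original polynomial of polynomial size, which we convert to the LZ77 parse. ∎

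To deal with an unknown output size we need an equality test.

**Lemma 5.12.** *Given an oracle for $u\in\mathbb Z[x]$ and a bound $M\ge\max(1,\|u\|_1)$, we can decide whether $u=0$ with error probability at most $2^{-\kappa}$, using $\kappa$ evaluations to within $1/(4M)$.*

*Proof.* If $u\ne0$, Lemma 5.1 with $t=2$ gives $|\hat u|\ge1/M$ on at least half of the circle. Evaluate at $\kappa$ uniform points. ∎

*Proof of Theorem 3.1.* Convert the two parses to grammars. The first paragraph of the proof of Lemma 5.3 shows how to evaluate $\hat f$ and $\hat g$ in polynomial time. This gives an oracle for $fg$, which has degree less than $2D$ and coefficients bounded by $DH^2$.

Start with a $\kappa$ that is large enough for these two bounds, and double it repeatedly. For each value run Interpolate, abandoning the run if a step fails or the time bound is exceeded. If it returns a candidate $h'$, apply Lemma 5.12 to $fg-h'$, and stop if the test reports zero.

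A wrong candidate is accepted with total probability at most $\sum_\kappa2^{-\kappa}<1/1000$. The first run with $\kappa\ge2k+4$ succeeds with probability at least $999/1000$. The time spent up to the end of that run is $\mathrm{poly}(s,k,\log D,\log H)$. ∎

*Proof of Corollary 3.3.* A sum of products can be evaluated on the unit circle in polynomial time. Its degree and coefficients have bounds of polynomial bit size. The preceding proof therefore applies unchanged.

For the quotient, double $\kappa$ in the same way and test whether $f-gh'=0$. The hypotheses of Theorem 3.2 hold once $\kappa$ is large enough for both $z(f/g)$ and $\log\|f/g\|_\infty$. We answer queries with $\hat f/\hat g$.

Let $T=\mathrm{poly}(\kappa)$ bound the number of queries in a run. Each query point is uniformly distributed, since it has the form $\sqrt N(\theta+\varphi)$ with $\theta$ uniform and independent of $\varphi$. By Lemma 5.1, with probability at least $999/1000$ we have $|\hat g|\ge\|g\|_1^{-1000T}$ at all these points. In that case polynomially many bits of precision suffice for the division. If a smaller value is detected, we abandon the run. The total failure probability remains below $1/100$. ∎
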